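\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}\newcommand{\Y}{\mathbb{Y}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathbb{J}}\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}\newcommand{\T}{\mathcal{T}}\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}\newcommand{\I}{\mathcal{I}}\newcommand{\W}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ox}{\overline{x}}\newcommand{\oy}{\overline{y}}\newcommand{\ov}{\overline{v}}
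\newcommand{\ol}{\overline{\lambda}}\newcommand{\om}{\overline{\mu}}\newcommand{\os}{\overline{s}}
\DeclareMathOperator{\gph}{gph}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\Ker}{Ker}

\title{Necessity of nondegeneracy for the coderivative chain rule and for Lipschitz stability of semidefinite and second-order cone constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the constraint $g(x)\in K$, where $K$ is the positive semidefinite cone or another irreducible symmetric cone. The graphical derivative of its normal cone mapping can be computed without nondegeneracy. We show that the corresponding robust properties do require nondegeneracy. Unless the critical cone is a subspace or a half-subspace, nondegeneracy is equivalent to each of the following: the exact coderivative chain rule together with the strict Robinson constraint qualification; an error bound for the KKT description of the normal cone mapping; and the Aubin property of the \emph{primal} solution mapping of some canonically perturbed variational system with this constraint. Consequently, the primal Aubin property is equivalent to strong regularity of the KKT system. We also characterize the error bound completely, and answer the questions left open by Liu, Sun and Pan. The proofs rest on a rigidity theorem for linear sections of symmetric cones.
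\end{abstract}

\section{Introduction}\label{sec1}

The stability theory of generalized equations over a set $\Gamma$ is built on derivatives of the normal cone mapping $\N_\Gamma$. The graphical derivative decides isolated calmness, and the coderivative decides the Aubin property. For nonpolyhedral conic constraints both were first computed at nondegenerate points. Nondegeneracy has since been removed from the theory of the graphical derivative \cite{LSP,GM} and of isolated calmness \cite{DSZ}. We ask whether it can also be removed from the coderivative chain rule and from the theory of the Aubin property.

\medskip

Let $\X$ and $\Y$ be Euclidean spaces, let $g\colon\X\to\Y$ be twice continuously differentiable, and let $K\subseteq\Y$ be a $C^2$-cone reducible closed convex set. Put $\Gamma:=g^{-1}(K)$ and fix
\[
 \ox\in\Gamma,\qquad \oy:=g(\ox),\qquad \ol\in\N_K(\oy),\qquad \ov:=\nabla g(\ox)\ol .
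\]
The point $\ox$ is \emph{nondegenerate} if $g'(\ox)\X+\lin\T_K(\oy)=\Y$. The weaker \emph{strict Robinson constraint qualification} (SRCQ) requires $g'(\ox)\X+\T_K(\oy)\cap\ol^\perp=\Y$.

Nondegeneracy has three basic consequences. The first is the chain rule \cite{MO,OR}
\begin{equation}\label{chain}
 D^*\N_\Gamma(\ox|\ov)(\eta)=\nabla^2\langle\ol,g\rangle(\ox)\eta
 +\nabla g(\ox)D^*\N_K(\oy|\ol)(g'(\ox)\eta)\quad\forall\eta\in\X .
\end{equation}
The second is the metric subregularity at $(\ox,\ol,\ov)$, for the origin, of the KKT residual
\begin{equation}\label{Phi}
 \Phi(x,\lambda,v):=\big(\nabla g(x)\lambda-v,\ g(x)-\Pi_K(g(x)+\lambda)\big).
\end{equation}
The third concerns the primal solution mapping
\begin{equation}\label{Smap}
 \cS(a,b):=\big\{x\in\X\mid a\in F(x)+\nabla g(x)\N_K(g(x)+b)\big\},
\end{equation}
where $F\colon\X\to\X$ is continuously differentiable and $F(\ox)=-\ov$. If $F'(\ox)$ is sufficiently positive definite, then $\cS$ has the Aubin property at $(0,0)$ for $\ox$. Below, these properties of $\Phi$ and $\cS$ always refer to the points just named.

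\medskip

For polyhedral $K$ none of the three properties needs nondegeneracy. All of them survive when a linear inequality is repeated. For affine $g$ the mapping $\Phi$ is always metrically subregular \cite{Rob}, and solutions of nonlinear programs can be Lipschitz stable under a constant rank condition \cite{RD}. Henrion, Outrata and Surowiec \cite{HOS} and Gfrerer and Outrata \cite{GO16} computed or estimated $D^*\N_\Gamma$ for degenerate inequality systems. On the other hand, \eqref{chain} can fail at degenerate points; see \cite[Example 3.5]{MR}.

For nonpolyhedral $K$, Liu, Sun and Pan \cite{LSP} proved the inclusion ``$\subseteq$'' in \eqref{chain} under the SRCQ and the metric subregularity of $\Phi$. They proved the opposite inclusion for regular coderivatives under the SRCQ. They asked whether these two estimates are exact without nondegeneracy. They also asked whether their directional sufficient condition for the subregularity of $\Phi$ is weaker than nondegeneracy. The necessity results we know of concern stronger, primal-dual properties. Nondegeneracy follows from the Aubin property of the full KKT solution mapping \cite{KK}, and it is equivalent to the Aubin property of $\Phi^{-1}$ \cite[Proposition 3.3]{LSP}; see \cite{GO26} for related results on composite problems.

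\medskip

Define the critical cone and its dimension modulo its lineality space by
\[
 \C:=\big\{d\in\X\mid g'(\ox)d\in\T_K(\oy),\ \langle\ov,d\rangle=0\big\},
 \qquad m:=\dim\C-\dim\lin\C .
\]
Thus $m=0$ means that $\C$ is a subspace, which is the case of strict complementarity, and $m=1$ means that $\C$ is a half-subspace. Our main result covers all other cases.

\begin{theorem}\label{main}
Let $K=\{0\}\times K_0$, where $K_0$ is a positive semidefinite cone, a second-order cone of dimension at least three, or any other irreducible symmetric cone. Suppose that the equality constraints, if any, have linearly independent gradients at $\ox$, and that $m\ge2$. Then the following are equivalent:
\begin{itemize}
\item[(a)] $\ox$ is nondegenerate;
\item[(b)] the SRCQ and the chain rule \eqref{chain} hold;
\item[(c)] $\Phi$ is metrically subregular;
\item[(d)] $\cS$ has the Aubin property for at least one choice of $F$.
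\end{itemize}
\end{theorem}

The simplest instance is $g(x)={\rm Diag}(x_1,x_2)\in\mathbb{S}^2_+$ at $\ox=0$, $\ol=0$. The feasible set is an orthant and the SRCQ holds. An off-diagonal perturbation $\beta$ turns the constraint into $x\ge0$, $x_1x_2\ge\beta^2$. It moves the projection of $(0,-\varepsilon)$ by at least $(\varepsilon\beta^2)^{1/3}$, so the projection is not Lipschitz in $\beta$. Theorem \ref{main} says that Lipschitz stability is lost at every degenerate point with $m\ge2$, whatever $g$ and $F$ are.

We prove more than Theorem \ref{main}. Theorem \ref{Phi-thm} characterizes the metric subregularity of $\Phi$ for every $m$. Theorem \ref{Aubin-thm} shows that for $m\ge 2$ the primal Aubin property is equivalent to strong regularity of the KKT system; Ma and Sun \cite{MS} proved this equivalence for the primal-dual Aubin property. Corollaries \ref{blocks} and \ref{other} treat products of cones and sets such as the epigraph of the nuclear norm. The questions of \cite{LSP} are answered in Remark \ref{directional} and Section \ref{sec4.2}. We do not characterize the Aubin property for $m\le1$.

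\medskip

The link between (b), (c) and (d) is geometric. Each of them forces the extreme rays of the critical cone to persist when the faces of $K$ carrying them are rotated. We then show that persistence leaves almost no freedom. One step uses the fact that a projective space of dimension at least two is not a sphere. We borrow this idea from Barvinok's rank bound for semidefinite systems \cite{Bar}; see also Friedland and Loewy \cite{FL}. Persistence compares different faces at one point. It is therefore unlike the facial constant rank property of \cite{AHMRS}, which fixes a face and varies the point, and which always holds for affine $g$ at the vertex (cf.\ \cite{CTY}).

\medskip

We follow \cite{RW}. The symbols $\T$, $\widehat\N$ and $\N$ denote the tangent, regular normal and limiting normal cones. Further, $\Pi$ is the metric projection, $Q^\circ$ is the polar of a cone $Q$, and $\nabla g(x):=g'(x)^*$. The coderivative is defined by $\xi\in D^*M(x|v)(\eta)$ iff $(\xi,-\eta)\in\N_{\gph M}(x,v)$, and $\widehat D^*$ is defined in the same way from $\widehat\N$. A mapping $M$ with $M(\overline z)=0$ is metrically subregular at $\overline z$ if $\dist(z,M^{-1}(0))\le\kappa\|M(z)\|$ near $\overline z$ for some $\kappa$. The Aubin property of $\cS$ means that $\dist(x,\cS(a',b'))\le\kappa\|(a,b)-(a',b')\|$ for all small $(a,b),(a',b')$ and all $x\in\cS(a,b)$ near $\ox$.

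\section{Preliminaries}\label{sec2}

We use two facts about normals to closed sets \cite[Proposition 6.27, Exercise 6.18]{RW}.
\begin{itemize}
\item[(N1)] Every limiting normal to the cone $\T_\Omega(z)$, at any of its points, belongs to $\N_\Omega(z)$.
\item[(N2)] If $\Omega_k\to\Omega$, then every limiting normal to $\Omega$ is, along a subsequence, a limit of limiting normals to $\Omega_k$.
\end{itemize}

\subsection{Reduction of the constraint system}

By reducibility \cite[Definition 3.135]{BS}, there are a pointed closed convex cone $D\subseteq\Z$ and a $C^2$ mapping $\Xi$ such that $\Xi(\oy)=0$, $\Xi'(\oy)$ is onto, and $K$ coincides with $\Xi^{-1}(D)$ near $\oy$. Write
\[
 G:=\Xi\circ g,\qquad A:=G'(\ox),\qquad L:=A\X,\qquad D_\mu:=D\cap\mu^\perp\quad(\mu\in D^\circ).
\]
For $y$ near $\oy$,
\begin{equation}\label{normal}
 \lambda\in\N_K(y)\iff\lambda=\nabla\Xi(y)\mu\ \text{ for some }\mu\in D^\circ\text{ with }\Xi(y)\in D_\mu .
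\end{equation}
Here $\mu$ is a locally Lipschitz function of $(y,\lambda)$. Let $\om$ correspond to $(\oy,\ol)$. Since $\Xi$ is a submersion, there is $\gamma>0$ such that, for $x$ near $\ox$ and $w$ near $0$,
\begin{equation}\label{lift}
 \text{some $y$ satisfies}\quad\Xi(y)=w,\qquad\|y-g(x)\|\le\gamma\|w-G(x)\| .
\end{equation}
From $\T_K(\oy)=\Xi'(\oy)^{-1}D$ we get $\C=A^{-1}(D_{\om})$, $m=\dim(L\cap D_{\om})$, and
\[
 \text{nondegeneracy}\iff L=\Z,\qquad\qquad \text{SRCQ}\iff L+D_{\om}=\Z .
\]
The SRCQ implies that $L$ meets $\ri D_{\om}$. Indeed, take $w\in\ri D_{\om}$ and write $-w=l+w'$ with $l\in L$ and $w'\in D_{\om}$. Then $-l\in\ri D_{\om}$.

Put $H:=\nabla^2\langle\om,G\rangle(\ox)$ and
\[
 \W:=\N_{\gph\N_D}(0,\om),\qquad \cR:=\big\{(A^*z,\eta)\mid (z,A\eta)\in\W\big\}.
\]
The chain rule holds for submersions \cite[Theorem 3.4]{MO}. Applying it to $\Xi$ shows that \eqref{chain} is the same as
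\begin{equation}\label{chain2}
 \N_{\gph\N_\Gamma}(\ox,\ov)=\big\{(\xi-H\eta,\eta)\mid(\xi,\eta)\in\cR\big\}.
\end{equation}
Applying it to $G$ gives \eqref{chain2} at nondegenerate points.

Finally, the directional derivative of $\Pi_{D^\circ}$ at $\om\in D^\circ$ is the projection onto $\T_{D^\circ}(\om)=(D_{\om})^\circ$. Hence $\Pi_D'(\om;\cdot)=\Pi_{D_{\om}}$, which means that
\begin{equation}\label{tangent}
 \T_{\gph\N_D}(0,\om)=\gph\N_{D_{\om}} .
\end{equation}

\subsection{Symmetric cones}

Let $\J=\J_1\times\dots\times\J_N$ be a Euclidean Jordan algebra with simple blocks $\J_i$, unit $e$, trace inner product and cone of squares $\J_+$. For an idempotent $c$, let $\J(c):=\{y\mid c\circ y=y\}$ and $\J_+(c):=\J_+\cap\J(c)$, and let $P_c$ be the orthogonal projector onto $\J(c)$. We write $c\le q$ if $c\in\J(q)$, and $\I(q)$ for the set of idempotents $c\le q$. The support $\supp y$ of $y\in\J_+$ is the spectral idempotent of its positive eigenvalues.

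For $\J=\mathbb{S}^n$, idempotents are orthogonal projection matrices, $P_cy=cyc$, and $\supp y$ is the projector onto the range of $y$. Primitive idempotents are those of rank one. The following facts are standard; see \cite[Chapters II--VI]{FK}, and \cite{GS} for Schur complements.
\begin{itemize}
\item[(J1)] $\J(c)$ is a Euclidean Jordan algebra, which is simple if $\J$ is simple and $c\neq0$. The faces of $\J_+$ are the cones $\J_+(c)=P_c\J_+$, and $\ri\J_+(c)$ consists of the elements with support $c$. The projector $P_c$ is a polynomial in $c$.
\item[(J2)] Let $s\in\J_+$ and $c=e-\supp s$. Then $\J_+\cap s^\perp=\J_+(c)$. The self-adjoint map $y\mapsto s\circ y$ has kernel $\J(c)$, and its nonzero eigenvalues are at least half the least positive eigenvalue of $s$. For $h\in\J$, the exponential of $y\mapsto h\circ y$ maps $\J_+$ onto itself.
\item[(J3)] The set $\I(q)$ is compact. Its connected components are obtained by prescribing the rank in each block. Each component is an analytic manifold, and is an orbit of a compact group of orthogonal automorphisms of $\J(q)$.
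\item[(J4)] Let $\J$ be simple of rank $r+1$. Its primitive idempotents $p$ span $\J$ and form a manifold of dimension $\dim\J-\dim\J(e-p)-1$, which is positive if $r\ge1$. For $r\ge2$ this manifold is the $r$-dimensional real, complex or quaternionic projective space, or the octonionic plane. In particular, it is not homeomorphic to a sphere.
\item[(J5)] At each $y\in\J_+$, the Schur complement is a $C^\infty$ reduction of $\J_+$ to $\J_+(e-\supp y)$. The elements of $\J_+$ with the same block ranks as $y$ form a smooth manifold, whose tangent space at $y$ is $\lin\T_{\J_+}(y)$.
\end{itemize}

We shall refer to two assumptions on the reduced system.
\begin{itemize}
\item[\bf(S)] $\Z=\Z_0\times\J$ and $D=\{0\}\times\J_+$.
\item[\bf(I)] Assumption (S) holds, $\J$ is simple or zero, and $L+\J=\Z$.
\end{itemize}
Here and below $\J$ is identified with $\{0\}\times\J$, and $P_c$ acts on $\Z$. By (J5), assumption (S) holds for every finite system of equality, inequality, second-order cone and semidefinite constraints. Assumption (I) holds in the setting of Theorem \ref{main}. Under (S) we write
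\[
 \om=(\om_0,-\os),\qquad f:=e-\supp\os,\qquad\text{so that}\quad D_{\om}=\J_+(f).
\]

\subsection{Rigidity of linear sections of a symmetric cone}

In this subsection $L$ may be any subspace of $\Z=\Z_0\times\J$, $f$ may be any idempotent, and $m=\dim(L\cap\J_+(f))$.

Let $\E$ be the set of nonzero idempotents $c$ for which $L\cap\J(c)$ is a line meeting $\ri\J_+(c)$. Let $y(c)$ be the element of trace one on this line. The smallest face of $L\cap\J_+$ containing $y$ spans $L\cap\J(\supp y)$. Hence the extreme rays of $L\cap\J_+(q)$ are exactly the rays through $y(c)$ with $c\in\E\cap\I(q)$.

\begin{lemma}\label{near}
Let $c\in\E$. Every idempotent $c'$ close enough to $c$ satisfies $c'\in\E$ or $L\cap\J(c')=\{0\}$. The mapping $y(\cdot)$ is continuous on $\E$.
\end{lemma}
\begin{proof}
As $c'\to c$, unit vectors of $L\cap\J(c')$ can cluster only on the line $L\cap\J(c)$. Thus $L\cap\J(c')$ has dimension at most one, and if it is nonzero it is spanned by an element close to $y(c)$. That element lies in $\J(c')$ and has at least $\rank c=\rank c'$ positive eigenvalues. So it belongs to $\ri\J_+(c')$.
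\end{proof}

\begin{definition}
Let $q\in\{f,e\}$. We say that $L$ is \emph{persistent in $\J(q)$} if every $c\in\E\cap\I(f)$ has a neighborhood in $\I(q)$ that is contained in $\E$.
\end{definition}

Persistence in $\J=\J(e)$ implies persistence in $\J(f)$.

\begin{theorem}\label{rigid}
Suppose that $L$ is persistent in $\J(f)$.
\begin{itemize}
\item[(a)] The set $\E\cap\I(f)$ is a union of components of $\I(f)$. For each $c$ in this set, each block $c_i$ is zero, primitive, or equal to $f_i$.
\item[(b)] Let $\J(f)$ be simple. If $m=1$, then $f\in\E$. If $m\ge2$, then $\J(f)\subseteq L$.
\item[(c)] Let $\J$ be simple, let $L+\J=\Z$, and let $L$ be persistent in $\J$. If $m=1$, then $L+\J_+(f)=\Z$. If $m\ge2$, then $L=\Z$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The set $\E\cap\I(f)$ is open in $\I(f)$. To see that it is closed, let $c^k\to c$ with $c^k\in\E\cap\I(f)$. A cluster point of $y(c^k)$ is a nonzero element of $L\cap\J_+(c)$, so some $c'\le c$ belongs to $\E$. We have $P_{c^k}c'\to c'$. Let $\widehat c^{\,k}$ be the spectral idempotent of $P_{c^k}c'$ for the eigenvalues larger than $1/2$. Then $\widehat c^{\,k}\le c^k$ and $\widehat c^{\,k}\to c'$, so $\widehat c^{\,k}\in\E$ for large $k$. The line $L\cap\J(\widehat c^{\,k})$ lies in the line $L\cap\J(c^k)$, whence $\widehat c^{\,k}=c^k$. Thus $c=c'\in\E$, which proves the first assertion.

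For an idempotent $q$, consider the compact convex set
\[
 B(q):=\{y\in L\cap\J_+(q)\mid\tr y=1\}.
\]
Suppose that $q-p\in\E$ for two different primitive idempotents $p\le q$. The midpoint of the two points $y(q-p)$ then has support $q$. It follows that the relative boundary $\partial B(q)$ is a topological sphere of dimension $\dim(L\cap\J(q))-2$, and that it consists of the points of $B(q)$ whose support differs from $q$.

Now suppose that $c\in\E\cap\I(f)$ and $2\le r:=\rank c_i<\rank f_i$ for some $i$. Choose a primitive $p_0\le f_i-c_i$ and put $q:=c+p_0$. Let $\mathcal P$ be the manifold of primitive idempotents of $\J(q_i)$, a simple algebra of rank $r+1$. By the first assertion and (J3), $q-p\in\E$ for all $p\in\mathcal P$. So $p\mapsto y(q-p)$ is a continuous injection of $\mathcal P$ into $\partial B(q)$, and its image is compact.

The image is also open in $\partial B(q)$. Indeed, a point of $\partial B(q)$ close to $y(q-p)$ has in each block at least the rank of $q-p$. Its support is not $q$, so it is $q-p'$ for some $p'\in\mathcal P$. The point therefore equals $y(q-p')$. The sphere $\partial B(q)$ is infinite, hence connected. Thus $\mathcal P$ is homeomorphic to $\partial B(q)$, which contradicts (J4).

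\medskip
(b) Let $m\ge1$, so that $\E\cap\I(f)\ne\emptyset$. If this set contains one primitive idempotent, then by (a) it contains all primitive idempotents of $\J(f)$. These then lie in $L$, and so $\J(f)\subseteq L$. In this case $m=1$ is possible only if $f$ is primitive, and then $f\in\E$. Otherwise $\E\cap\I(f)=\{f\}$ by (a), and $m=1$.

\medskip
(c) Let $m\ge2$. By (b) and persistence in $\J$, the subspace $L$ contains a nonempty open subset of the connected analytic manifold of primitive idempotents of $\J$. A linear functional vanishing on $L$ therefore vanishes on the whole manifold, which spans $\J$. Thus $\J\subseteq L$, and $L=\Z$.

Let $m=1$, so that $f\in\E$. Take any primitive $p_0\le e-f$, and put $q:=f+p_0$ and $n_0:=\dim\J(q)-\dim\J(f)-1$. By persistence, $q-p\in\E$ for all primitive $p\le q$ near $p_0$. By (J4), the sphere $\partial B(q)$ contains a continuous injective image of a nonempty open subset of $\R^{n_0}$, where $n_0\ge1$. Invariance of domain gives $\dim(L\cap\J(q))\ge n_0+2$. Since $\dim(L\cap\J(f))=1$, counting dimensions yields
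\[
 (L\cap\J(q))+\J(f)=\J(q).
\]
By the Peirce decomposition, $\J(f)$ and the spaces $\J(f+p_0)$ together span $\J$. So $L+\J(f)=\Z$. As $L$ meets $\ri\J_+(f)$, we conclude that $L+\J_+(f)=\Z$.
\end{proof}

\section{Coderivative of the mapping $\N_\Gamma$}\label{sec3}

\subsection{Characterization of the chain rule}

The left-hand side of \eqref{chain2} is a closed set. We shall show that the closedness of the right-hand side already forces persistence. We need only the following information on $\W$.

\begin{lemma}\label{W}
Let (S) hold and let $(z,u)\in\W$. Then $u\in\J(f)$ and $\langle z,u\rangle\le0$. If $-u\in D$, then $\langle z,u\rangle=0$.
\end{lemma}
\begin{proof}
The inequality holds because $\N_D$ is maximal monotone \cite[Theorem 2.1]{PR}. Let $(z^k,u^k)\to(z,u)$ be regular normals to $\gph\N_D$ at points $(w^k,\mu^k)\to(0,\om)$. Write $\mu^k=(\mu_0^k,-s^k)$. We may assume that $c^k:=\supp w^k$ converges to some $c$.

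The graph contains $\{w^k\}\times(\mu^k+\N_D(w^k))$. Hence $u^k\in\N_D(w^k)^\circ$, that is, $u^k\in\J$ and $P_{e-c^k}u^k\in\J_+$. The graph also contains $\J_+(c^k)\times\{\mu^k\}$, and $w^k\in\ri\J_+(c^k)$. Hence $P_{c^k}z^k=0$. In the limit,
\[
 u\in\J,\qquad P_{e-c}u\in\J_+,\qquad P_cz=0 .
\]
If $-u\in\J_+$, then $P_{e-c}u=0$. So $u\in\J(c)$ by (J2), and $\langle z,u\rangle=0$.

Finally, let $h\in\J$ and let $M_t$ be the exponential of $y\mapsto th\circ y$. By (J2), the curve $t\mapsto(M_tw^k,(\mu_0^k,-M_{-t}s^k))$ lies in the graph. Therefore $\langle z^k,h\circ w^k\rangle+\langle u^k,h\circ s^k\rangle=0$. In the limit, $\langle\os\circ u,h\rangle=0$ for all $h$. Thus $u\in\J(f)$ by (J2).
\end{proof}

\begin{proposition}\label{closed}
Let (S) and the SRCQ hold. If $\cR$ is closed, then $L$ is persistent in $\J(f)$.
\end{proposition}
\begin{proof}
Put $E:=L\cap\J(f)$ and
\[
 \cZ:=\big\{(\xi,u)\in E\times E\mid(\xi+l,u)\in\W\ \text{for some }l\in L^\perp\big\}.
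\]
This is the preimage of $\cR$ under $(\xi,u)\mapsto(A^*\xi,A^\dagger u)$, where $A^\dagger$ is the pseudoinverse. So $\cZ$ is closed. By Lemma \ref{W},
\begin{equation}\label{flat}
 (\xi,u)\in\cZ,\quad -u\in D\quad\Longrightarrow\quad\langle\xi,u\rangle=0 .
\end{equation}
Call a proper closed convex function $\varphi$ on $E$ \emph{admissible} if every limiting normal to $\gph\partial\varphi\subseteq E\times E$ belongs to $\cZ$. Adding an affine function translates the graph, and so preserves admissibility. A proper epi-limit of admissible functions is admissible, by Attouch's theorem \cite[Theorem 12.35]{RW}, (N2) and the closedness of $\cZ$. Assuming that persistence fails, we shall construct an admissible function that violates \eqref{flat}.

\medskip\noindent
\emph{Step 1. For every $b\in\J(f)$, the indicator function of $T_b:=\{x\in E\mid x+b\in\J_+(f)\}$ is admissible.}

By the SRCQ, $E$ contains a point $y^\circ\in\ri\J_+(f)$. Hence $T_b$ is nonempty and depends continuously on $b$, and it suffices to treat a dense set of $b$. By (J5) and Sard's theorem, for almost every $b$ the affine space $E+b$ is transversal in $\J(f)$ to all the rank manifolds of $\J_+(f)$. Then every point of $T_b$ is nondegenerate (cf.\ \cite{Sha}).

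For such $b$ the chain rule applies. Every limiting normal to $\gph\N_{T_b}$ thus has the form $(\Pi_Ez,u)$, where $u\in E$ and $(z,u)$ is a limiting normal to the graph of $\N_{\J_+(f)}$ formed in $\J(f)\times\J(f)$. Since $E^\perp=L^\perp+\J(f)^\perp$ in $\Z$, we can write
\[
 \Pi_Ez+l=z+z'\qquad\text{with }l\in L^\perp,\ z'\in\J(f)^\perp .
\]
The set $\gph\N_{D_{\om}}\subseteq\Z\times\Z$ is the sum of the graph just mentioned and $\{0\}\times\J(f)^\perp$. So $(z+z',u)$ is a limiting normal to it. By \eqref{tangent} and (N1), $(z+z',u)\in\W$. Hence $(\Pi_Ez,u)\in\cZ$.

\medskip\noindent
\emph{Step 2. A family of value functions.}

Suppose that persistence fails at $c\in\E\cap\I(f)$, and put $y:=y(c)$. By Lemma \ref{near} and the curve selection lemma \cite{BCR}, there is a continuous semialgebraic curve $c_t\in\I(f)$ with $c_0=c$ and $L\cap\J(c_t)=\{0\}$ for $t>0$. Define
\[
 b_t:=P_{c_t}y-y,\qquad \ell_t(x):=\langle f-c_t,x+b_t\rangle,
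\]
\[
 \psi(t,\tau):=\min\{\ell_t(x)\mid x\in T_{b_t},\ \tr x=\tau\}\qquad(1/2\le\tau\le1).
\]
Then $b_t\to0$, $\ell_t\ge0$ on $T_{b_t}$, $y\in T_{b_t}$ and $\ell_t(y)=0$. Normalize $y^\circ$ by $\tr y^\circ=1$. For small $t$, the set $T_{b_t}$ contains $y^\circ/2$ and $y$. The sets over which we minimize are then nonempty, compact and uniformly bounded. The function $\psi(t,\cdot)$ is convex and nonnegative with $\psi(t,1)=0$, so it is nonincreasing.

If $t>0$, $x\in T_{b_t}$ and $\ell_t(x)=0$, then $x+b_t\in\J(c_t)$, and so $x-y\in L\cap\J(c_t)=\{0\}$. Hence $\psi(t,\tau)>0$ for $t>0$ and $\tau<1$. For fixed $\alpha\in(0,1)$, the point $\tau((1-\alpha)y+\alpha y^\circ)$ is feasible for small $t$, and its $\ell_0$-value is $O(\alpha)$. Hence $\psi(t,\tau)\to0$ as $t\downarrow0$.

The function $\psi$ is semialgebraic. By Lemma \ref{puiseux} in the Appendix, there are $1/2<\tau_0<\tau_1<1$ such that
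\begin{equation}\label{ratio}
 \psi(t,\tau_0)/\psi(t,\tau_1)\ \text{ is bounded as }t\downarrow0 .
\end{equation}

\medskip\noindent
\emph{Step 3. A limit function on the ray through $y$.}

Let $\varphi_t$ equal $\ell_t/\psi(t,\tau_1)$ on $T_{b_t}$ and $+\infty$ elsewhere. By Step 1 it is admissible. It is nonnegative and vanishes at $y$. Along some sequence $t_k\downarrow0$, these functions epi-converge \cite[Theorem 7.6]{RW} to an admissible function $\varphi\ge0$ with $\varphi(y)=0$. Since $\psi(t,\tau_1)\to0$,
\[
 {\rm dom}\,\varphi\subseteq\{x\in T_0\mid\ell_0(x)=0\}=L\cap\J_+(c)=\R_+y .
\]
Put $\theta(\tau):=\varphi(\tau y)$. By \eqref{ratio}, a cluster point of the minimizers defining $\psi(t_k,\tau_0)$ lies in ${\rm dom}\,\varphi$. It has trace $\tau_0$, so $\theta(\tau_0)<\infty$. Also, $\varphi_t(x)\ge1$ whenever $1/2\le\tr x\le\tau_1$. Consequently,
\[
 \theta\ \text{is finite on }[\tau_0,1],\qquad\theta\ge1\ \text{on }(\tau_0,\tau_1),\qquad\theta(1)=0=\min\theta .
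\]

\medskip\noindent
\emph{Step 4. The contradiction.}

Fix $\tau'\in(\tau_0,\tau_1)$, and maximize $-(\tau-\tau')\sigma$ over
\[
 \{(\tau,\sigma)\in\gph\partial\theta\mid\tau'\le\tau\le1,\ \sigma\le0\}.
\]
This set is compact because $\tau'$ is interior to ${\rm dom}\,\theta$. Subgradients of $\theta$ on $(\tau',\tau_1)$ are negative, so the maximum is positive. It is attained at some $(\tau^*,\sigma^*)$ with $\tau^*>\tau'$ and $\sigma^*<0$. Every point of $\gph\partial\theta$ with $\sigma<0$ has $\tau\le1$. Thus $(\tau^*,\sigma^*)$ is a local maximizer over the whole of $\gph\partial\theta$.

We have $\gph\partial\varphi=\{(\tau y,v)\in E\times E\mid\langle v,y\rangle\in\partial\theta(\tau)\}$. So the smooth function $(x,v)\mapsto-(\tr x-\tau')\langle v,y\rangle$ has a local maximum on $\gph\partial\varphi$ at a point $(\tau^*y,v^*)$ with $\langle v^*,y\rangle=\sigma^*$. Its gradient there,
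\[
 (\xi,u)=\big(-\sigma^*\Pi_Ee,\ -(\tau^*-\tau')y\big),
\]
is a regular normal, and so belongs to $\cZ$. But $-u\in D$ and $\langle\xi,u\rangle=\sigma^*(\tau^*-\tau')<0$. This contradicts \eqref{flat}.
\end{proof}

\begin{theorem}\label{chain-thm}
Let (S) and the SRCQ hold. Suppose that $\J(f)$ is simple and $m\ge2$. Then the following are equivalent: $\ox$ is nondegenerate; the chain rule \eqref{chain} holds; the right-hand side of \eqref{chain} has a closed graph as a multifunction of $\eta$.
\end{theorem}
\begin{proof}
The first property implies the second, and the second implies the third. The third says that $\cR$ is closed. Proposition \ref{closed} and Theorem \ref{rigid}(b) then give $\J(f)\subseteq L$. By the SRCQ, $L=L+\J_+(f)=\Z$.
\end{proof}

\subsection{Characterization of the metric subregularity of $\Phi$}

We first rewrite the subregularity of $\Phi$ in terms of the reduced system, for arbitrary $K$.

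\begin{lemma}\label{step}
The mapping $\Phi$ is metrically subregular if and only if there is $\kappa>0$ with the following property. For all $x$ near $\ox$ and $\mu\in D^\circ$ near $\om$, there are $x'$ and $\mu'\in D^\circ$ such that
\begin{equation}\label{onestep}
 G(x')\in D_{\mu'},\qquad\|x'-x\|+\|\mu'-\mu\|\le\kappa\dist(G(x),D_\mu).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi$ be subregular. Apply \eqref{lift} with $w=\Pi_{D_\mu}(G(x))$, and put $\lambda:=\nabla\Xi(y)\mu$ and $v:=\nabla g(x)\lambda$. By \eqref{normal}, $y=\Pi_K(y+\lambda)$. Hence
\[
 \|\Phi(x,\lambda,v)\|\le2\|g(x)-y\|\le2\gamma\dist(G(x),D_\mu).
\]
Take a zero $(x',\lambda',v')$ of $\Phi$ nearest to $(x,\lambda,v)$, and let $\mu'$ correspond to $(g(x'),\lambda')$ in \eqref{normal}. This gives \eqref{onestep}.

Conversely, let $(x,\lambda,v)$ be near $(\ox,\ol,\ov)$ and put $\rho:=\|\Phi(x,\lambda,v)\|$. The points $y:=\Pi_K(g(x)+\lambda)$ and $\lambda_1:=g(x)+\lambda-y\in\N_K(y)$ are within $\rho$ of $g(x)$ and $\lambda$, respectively. Let $\mu$ correspond to $(y,\lambda_1)$ in \eqref{normal}. Then $\dist(G(x),D_\mu)=O(\rho)$. With $x',\mu'$ from \eqref{onestep}, put $\lambda':=\nabla\Xi(g(x'))\mu'$ and $v':=\nabla g(x')\lambda'$. Then $(x',\lambda',v')$ is a zero of $\Phi$ within $O(\rho)$ of $(x,\lambda,v)$.
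\end{proof}

For symmetric cones the multiplier need not be moved. The next result is a nonpolyhedral counterpart of the analysis of inequality systems in \cite{HOS}.

\begin{proposition}\label{facial}
Let (S) hold. Then $\Phi$ is metrically subregular if and only if, for some $\kappa>0$,
\begin{equation}\label{feb}
 \dist(x,G^{-1}(D_\mu))\le\kappa\dist(G(x),D_\mu)\quad\text{for all $x$ near $\ox$ and $\mu\in D^\circ$ near $\om$}.
\end{equation}
\end{proposition}
\begin{proof}
Sufficiency follows from Lemma \ref{step} with $\mu'=\mu$. For necessity, write $\mu=(\mu_0,-s)$ and $D_\mu=\J_+(c)$. Fix a small $\varepsilon>0$. Replacing $s$ by $s+\varepsilon(e-c)$ leaves $D_\mu$ unchanged and keeps $\mu$ in the neighborhood of Lemma \ref{step}. So we may assume that the positive eigenvalues of $s$ are at least $\varepsilon$.

Let $x'$ and $\mu'=(\mu_0',-s')$ satisfy \eqref{onestep}. Then $G(x')\in\J_+$ and $s'\circ G(x')=0$. By (J1) and (J2),
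\begin{align*}
 \dist(G(x'),D_\mu)&\le\|G(x')-P_cG(x')\|\le\frac2\varepsilon\|(s-s')\circ G(x')\|\\
 &\le\frac{2\kappa}\varepsilon\|G(x')\|\dist(G(x),D_\mu).
\end{align*}
On a small ball around $\ox$ we have $2\kappa\|G\|/\varepsilon\le1/2$. Start close to $\ox$ and repeat the step $x\mapsto x'$ with the same $\mu$. The residual is at least halved each time. So the iterates stay in the ball and converge to a point of $G^{-1}(D_\mu)$ within $2\kappa\dist(G(x),D_\mu)$ of $x$.
\end{proof}

\begin{proposition}\label{hoffman}
Let $K$ be any $C^2$-cone reducible closed convex set. Suppose that $\Phi$ is metrically subregular or that $\cS$ has the Aubin property. Then, for some $\kappa>0$,
\begin{equation}\label{leb}
 \dist(d,A^{-1}(D_\mu))\le\kappa\dist(Ad,D_\mu)\quad\text{for all $d\in\X$ and $\mu\in D^\circ$ near $\om$}.
\end{equation}
If (S) holds, it follows that $L$ is persistent in $\J$.
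\end{proposition}
\begin{proof}
Fix $d$ and $\mu$, and put $x_t:=\ox+td$. We claim that, along some sequence $t\downarrow0$, there are $x_t'$ and $\mu_t'\in D^\circ$ with
\begin{equation}\label{claim}
 G(x_t')\in D_{\mu_t'},\quad\|x_t'-x_t\|\le\kappa\dist(G(x_t),D_\mu),\quad\mu_t'\to\mu',\quad A^*\mu'=A^*\mu ,
\end{equation}
where $\kappa$ does not depend on $d$ or $\mu$. If $\Phi$ is subregular, this follows from Lemma \ref{step} with $\mu'=\mu$.

Suppose that $\cS$ has the Aubin property. For any $b\in\Y$, the set $\cS(0,tb)$ contains a point $\widehat x_t=\ox+O(t)$, and $\Xi(g(\widehat x_t)+tb)\in D$. Dividing by $t$ and passing to a limit gives $\Xi'(\oy)b\in D-L$. Thus $D-L=\Z$, and so
\begin{equation}\label{rcq}
 \Ker A^*\cap D^\circ=\{0\}.
\end{equation}
Let $y_t$ be given by \eqref{lift} for $x_t$ and $w=\Pi_{D_\mu}(G(x_t))$. Put
\[
 b_t:=y_t-g(x_t),\qquad a_t:=F(x_t)+\nabla g(x_t)\nabla\Xi(y_t)\mu .
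\]
Then $x_t\in\cS(a_t,b_t)$ and $\|b_t\|\le\gamma\dist(G(x_t),D_\mu)$. Moreover $a_t\to A^*(\mu-\om)$, which is small for $\mu$ near $\om$. The Aubin property gives $x_t'\in\cS(a_t,0)$ within a fixed multiple of $\|b_t\|$ of $x_t$. By \eqref{normal}, there is $\mu_t'\in D^\circ$ with $G(x_t')\in D_{\mu_t'}$ and $\nabla G(x_t')\mu_t'=a_t-F(x_t')\to A^*\mu$. These $\mu_t'$ are bounded by \eqref{rcq}. This proves \eqref{claim}.

Let $d'$ be a cluster point of the bounded family $(x_t'-\ox)/t$. By \eqref{claim}, we have $Ad'\in D$, $\langle\mu,Ad'\rangle=\langle\mu',Ad'\rangle=0$ and $\|d'-d\|\le\kappa\dist(Ad,D_\mu)$. This proves \eqref{leb}.

Now let (S) hold, let $c\in\E\cap\I(f)$, and let $c^k\to c$ be idempotents. The element $s^k:=P_{e-c^k}\os+(e-c^k)/k$ has support $e-c^k$ and tends to $P_{e-c}\os=\os$. So \eqref{leb} applies to the faces $\J_+(c^k)$ for large $k$. Choose $d$ with $Ad=y(c)$. Since $P_{c^k}y(c)\to y(c)$, there are points of $L\cap\J_+(c^k)$ converging to $y(c)\neq0$. By Lemma \ref{near}, $c^k\in\E$ for large $k$.
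\end{proof}

\begin{theorem}\label{Phi-thm}
Let (I) hold. Then $\Phi$ is metrically subregular if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\ox$ is nondegenerate;
\item[(ii)] $m=0$ and $G$ is metrically subregular at $\ox$;
\item[(iii)] $m=1$, the SRCQ holds, and $G$ is metrically subregular at $\ox$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Phi$ be subregular. For $\mu\in{\rm int}\,D^\circ$ we have $D_\mu=\{0\}$, so \eqref{feb} shows that $G$ is subregular. The remaining necessary conditions follow from Proposition \ref{hoffman} and Theorem \ref{rigid}(c).

For the converse we verify \eqref{feb}. In case (i) it holds because $G$ is a submersion. Suppose that it fails in case (ii) or (iii). Then there are $x^k\to\ox$ and $\mu^k\to\om$, with $D_{\mu^k}=\J_+(c^k)$, such that
\begin{equation}\label{fail}
 \dist(x^k,G^{-1}(\J_+(c^k)))>k\dist(G(x^k),\J_+(c^k)).
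\end{equation}
We may assume that $c^k\to c$. Then $\langle\os,c\rangle=0$, so $c\le f$.

Suppose first that $L\cap\J_+(c)=\{0\}$. Let $\widehat x^k$ be a zero of $G$ nearest to $x^k$, and put $t_k:=\|x^k-\widehat x^k\|$. This number is at least the left-hand side of \eqref{fail}. Along a subsequence, $(x^k-\widehat x^k)/t_k\to d$ and $G(x^k)/t_k\to Ad$. The subregularity of $G$ gives $Ad\ne0$, while \eqref{fail} gives $Ad\in\J_+(c)$. This is a contradiction.

Otherwise we are in case (iii). There $L\cap\J_+(f)$ is a ray meeting $\ri\J_+(f)$, so $c=f$. By (J3), there are orthogonal automorphisms $V_k$ with $V_kc^k=f$, and we may assume that $V_k\to V$. Extend $U_k:=V^{-1}V_k$ by the identity on $\Z_0$. Then $U_k\to I$ and $U_k\J_+(c^k)=\J_+(f)$. The SRCQ is Robinson's constraint qualification for the parametric system $UG(x)\in\J_+(f)$ at $(x,U)=(\ox,I)$. Robinson's stability theorem \cite[Theorem 2.87]{BS} gives an error bound for this system that is uniform for $U$ near $I$. Taking $U=U_k$ contradicts \eqref{fail}.
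\end{proof}

For a semidefinite constraint, the subregularity of $G$ is an error bound for the set of feasible points at which the matrix keeps the rank it has at $\ox$. It holds, for example, when $A$ is injective.

\begin{remark}\label{directional}
The directional condition of \cite[Proposition 3.4]{LSP} is equivalent to nondegeneracy for every $C^2$-cone reducible $K$. It is shown there to follow from nondegeneracy. Conversely, the condition requires in particular that, for each $\eta\ne0$, the relations $\nabla g(\ox)\zeta=0$ and
\[
 (\zeta,0)\in\limsup_{t\downarrow0}\widehat\N_{\gph\N_K}(\oy,\ol+t\eta)
\]
force $\zeta=0$. We may assume that $\Z\ne\{0\}$. Take $\eta=\nabla\Xi(\oy)(\mu-\om)$ with $\mu\in{\rm int}\,D^\circ$ and $\mu\neq\om$. For $0<t<1$, \eqref{normal} shows that $\gph\N_K$ lies in $\Xi^{-1}(0)\times\Y$ near $(\oy,\ol+t\eta)$. So $(\nabla\Xi(\oy)z,0)$ is a regular normal there for every $z\in\Z$. The condition therefore yields $\Ker A^*=\{0\}$.
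\end{remark}

\section{Applications}\label{sec4}

\subsection{Aubin property of the solution mapping $\cS$}

Along with $\cS$, consider the primal-dual solution mapping
\[
 \cS_{\rm KKT}(a,b):=\big\{(x,\lambda)\mid a=F(x)+\nabla g(x)\lambda,\ \lambda\in\N_K(g(x)+b)\big\}.
\]
It is the inverse of $\Psi+\N_\Omega^{-1}$, where $\Psi(x,\lambda):=(F(x)+\nabla g(x)\lambda,-g(x))$ and $\Omega:=\{0\}\times K$. Ma and Sun \cite{MS} proved the following for any $C^1$ mapping $\Psi$ and any $C^2$-cone reducible closed convex set $\Omega$: such an inverse has the Aubin property if and only if it has a single-valued Lipschitz localization.

\begin{theorem}\label{Aubin-thm}
Let (I) hold and let $m\ge2$. The following are equivalent, and each implies that $\ox$ is nondegenerate:
\begin{itemize}
\item[(a)] $\cS$ has the Aubin property;
\item[(b)] $\cS$ has a single-valued Lipschitz localization around $(0,0)$ for $\ox$;
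\item[(c)] the KKT system is strongly regular, that is, $\cS_{\rm KKT}$ has a single-valued Lipschitz localization around $(0,0)$ for $(\ox,\ol)$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (b) implies (a). By Proposition \ref{hoffman} and Theorem \ref{rigid}(c), (a) implies nondegeneracy. So does (c). Indeed, $(\ox,\nabla\Xi(\oy)\mu)\in\cS_{\rm KKT}(A^*(\mu-\om),0)$ for all $\mu\in D^\circ$, and $D^\circ$ has interior points arbitrarily near $\om$. Local uniqueness thus forces $A^*$ to be injective.

We may therefore assume nondegeneracy. Let $(x,\lambda)\in\cS_{\rm KKT}(a,b)$ with $(x,a,b)$ near $(\ox,0,0)$. By \eqref{normal},
\[
 \lambda=\nabla\Xi(g(x)+b)\mu,\qquad a-F(x)=\nabla g(x)\nabla\Xi(g(x)+b)\mu .
\]
The operator acting on $\mu$ in the second equation is close to $A^*$, hence injective. So $\lambda$ is given by a $C^1$ function of $(x,a,b)$. It follows that (b) and (c) are equivalent, and that (a) is equivalent to the Aubin property of $\cS_{\rm KKT}$. The theorem of Ma and Sun finishes the proof.
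\end{proof}

At a local minimizer of a nonlinear semidefinite program, (c) is equivalent to nondegeneracy together with the strong second-order sufficient condition \cite{Sun}. For $m\ge2$ these two conditions are therefore necessary even if one asks only for Lipschitz stability of the primal stationary points.

\begin{proof}[Proof of Theorem \ref{main}]
Assumption (I) holds, and $\J(f)$ is simple. Theorems \ref{chain-thm} and \ref{Phi-thm} show that (a), (b) and (c) are equivalent. Theorem \ref{Aubin-thm} shows that (d) implies (a).

Assume (a). Take $F(x)=\rho(x-\ox)-\ov$, with $\rho$ so large that $Q:=\rho I+\nabla^2\langle\ol,g\rangle(\ox)$ is positive definite. By the coderivative criterion \cite[Theorem 9.40]{RW}, $\cS_{\rm KKT}$ has the Aubin property if the system
\[
 Q\eta+\nabla g(\ox)\zeta=0,\qquad\zeta\in D^*\N_K(\oy|\ol)(g'(\ox)\eta)
\]
has only the zero solution. Monotonicity gives $\langle\zeta,g'(\ox)\eta\rangle\ge0$, whence $\eta=0$. Then $\zeta=0$ by nondegeneracy \cite[Proposition 3.3]{LSP}. As in the preceding proof, $\cS$ inherits the Aubin property.
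\end{proof}

\begin{example}
The assumption $m\ge2$ cannot be dropped. Let $g(x)=xI\in\mathbb{S}^n_+$ with $x\in\R$ and $n\ge2$. The point $\ox=0$ is degenerate. We have $m=1$ for $\ol=0$, and $m=0$ for $\ol=-I/n$. In both cases $\Phi$ is metrically subregular by Theorem \ref{Phi-thm}. With $F(x)=x-\ov$, the mapping $\cS(a,b)=\max\{a+\ov,\lambda_{\max}(-b)\}$ is Lipschitz.
\end{example}

For systems with several blocks we obtain the following alternative.

\begin{corollary}\label{blocks}
Let (S) hold, together with one of the properties (b), (c), (d) of Theorem \ref{main}. Then, for each $i$, the projection of $A\C$ onto $\J_i$ either equals the whole face $\J_+(f_i)$ or is contained in $\{0\}\cup\ri\J_+(f_i)$.
\end{corollary}
\begin{proof}
By Propositions \ref{closed} and \ref{hoffman}, Theorem \ref{rigid}(a) applies. The cone $A\C=L\cap\J_+(f)$ is generated by the points $y(c)$ with $c\in\E\cap\I(f)$. If $c_i$ is primitive for one such $c$, then every primitive idempotent of $\J(f_i)$ occurs as $c_i$, and the first case holds. Otherwise $c_i\in\{0,f_i\}$ for all such $c$, and the second case holds.
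\end{proof}

\begin{example}
In \cite[Example 4.2]{LSP}, $K=\mathbb{S}^2_+\times\R_+$ and $g(x,t)=({\rm Diag}(x)+t\mathbf{1}\mathbf{1}^{\top}+I,\,t)$. The reference point is $((-1,-1),0)$ and the multiplier is $(0,-1)$. It is shown there that the SRCQ holds and that a solution mapping is isolated calm. The projection of $A\C$ onto $\mathbb{S}^2$ is the cone of nonnegative diagonal matrices. By Corollary \ref{blocks}, the chain rule fails, $\Phi$ is not metrically subregular, and no $F$ gives \eqref{Smap} the Aubin property.
\end{example}

Under the SRCQ, only the critical cone of $K$ has to be symmetric.

\begin{corollary}\label{other}
Let $K$ be any $C^2$-cone reducible closed convex set for which $D_{\om}$ is linearly isomorphic to an irreducible symmetric cone. Suppose that the SRCQ holds and $m\ge2$. If $\Phi$ is metrically subregular or $\cS$ has the Aubin property, then $\ox$ is nondegenerate.
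\end{corollary}
\begin{proof}
Let $\nu\in(D_{\om})^\circ$, $w\in D_{\om}\cap\nu^\perp$ and $d\in\X$. By \eqref{tangent}, there are $t_k\downarrow0$ and $(w^k,\nu^k)\to(w,\nu)$ with $\mu^k:=\om+t_k\nu^k\in D^\circ$ and $w^k\in D_{\mu^k}$. By \eqref{leb}, there are $d^k$ with $Ad^k\in D_{\mu^k}$ and $\|d^k-d\|\le\kappa\|Ad-w^k\|$. By \eqref{tangent} again, a cluster point $d'$ of $d^k$ satisfies $Ad'\in D_{\om}\cap\nu^\perp$. Thus the estimate in \eqref{leb} holds for all faces of $D_{\om}$ with one constant.

Identify $D_{\om}$ with $\J_+$ for a simple algebra $\J$, and take $f=e$. As at the end of the proof of Proposition \ref{hoffman}, $L$ is persistent. Theorem \ref{rigid}(b) gives $D_{\om}\subseteq L$, and the SRCQ gives $L=\Z$.
\end{proof}

This applies to the epigraph of the nuclear norm with $\ol\ne0$. That set is $C^2$-cone reducible \cite{Ding}, and its critical cone is, modulo its lineality space, a positive semidefinite cone.

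\subsection{Exactness of the estimates for the (regular) coderivative of $\N_\Gamma$}\label{sec4.2}

We finish with the closing question of \cite{LSP}. Their estimate for the regular coderivative is always exact. This is a direct consequence of the known formula for the graphical derivative.

\begin{proposition}
Let $K$ be any $C^2$-cone reducible closed convex set, and let the SRCQ hold. Then \eqref{chain} holds with $\widehat D^*$ in place of $D^*$ on both sides.
\end{proposition}
\begin{proof}
By \cite[Corollary 3.1, Remarks 2.4 and 3.2(b)]{LSP} and \cite[Theorem 3.3]{GM},
\begin{equation}\label{gder}
 \T_{\gph\N_\Gamma}(\ox,\ov)=\{(d,Hd+w)\mid w\in\N_\C(d)\}.
\end{equation}
The convex hull of $\gph\N_\C$ is $\C\times\C^\circ$, and the SRCQ gives $\C^\circ=A^*(D_{\om})^\circ$. Taking polars in \eqref{gder} yields
\[
 \widehat\N_{\gph\N_\Gamma}(\ox,\ov)=\big\{(\xi,\eta)\mid A\eta\in D_{\om},\ \xi+H\eta\in A^*(D_{\om})^\circ\big\}.
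\]
The same formula with $g$ replaced by the identity describes $\widehat\N_{\gph\N_K}(\oy,\ol)$. The claim follows because $A=\Xi'(\oy)g'(\ox)$ and $H=\nabla^2\langle\ol,g\rangle(\ox)+\nabla g(\ox)\nabla^2\langle\om,\Xi\rangle(\oy)g'(\ox)$.
\end{proof}

For one irreducible cone, their estimate for the coderivative is exact as well. The reason is that its hypotheses allow degeneracy only when $m=1$.

\begin{proposition}\label{exact}
Let (I) and the SRCQ hold, and let $\Phi$ be metrically subregular. Then $\ox$ is nondegenerate or $m=1$. In both cases \eqref{chain} holds.
\end{proposition}
\begin{proof}
If $m\ge2$, then $\ox$ is nondegenerate by Theorem \ref{Phi-thm}. If $m=0$, then $f=0$ because $L$ meets $\ri\J_+(f)$, and the SRCQ reads $L=\Z$.

Let $m=1$. The inclusion ``$\subseteq$'' in \eqref{chain2} is \cite[Proposition 4.2]{LSP}. The cone $\C$ is a half-space of $A^{-1}(\J(f))$ bounded by $\Ker A$. The limiting normal cone to $\gph\N_{\R_+}$ at the origin consists of the pairs $(\alpha,\beta)$ with $\alpha\beta=0$ or $\alpha<0<\beta$. Hence $\N_{\gph\N_\C}(0,0)$ consists of the pairs $(\xi,\eta)$ such that
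\[
 \xi\perp\Ker A,\qquad A\eta\in\J(f),\qquad\langle\xi,\eta\rangle\le0,\qquad\langle\xi,\eta\rangle=0\ \text{ if }-A\eta\in D .
\]
By Lemma \ref{W}, this set contains $\cR$. Now \eqref{gder} and (N1) give the inclusion ``$\supseteq$'' in \eqref{chain2}.
\end{proof}

\begin{example}
Proposition \ref{exact} fails for products of cones. Let $K=\R^3_+$, $g(x)=(x_1,x_2,x_1+x_2)$, $\ox=0$ and $\ol=0$. The SRCQ holds, and $\Phi$ is metrically subregular by \cite{Rob}. Taking $z=(0,0,1)$ and $\eta=(1,-1)$ shows that $((1,1),(1,-1))\in\cR$. Here $\Gamma=\R^2_+$ and $H=0$. The pair is not a limiting normal to $\gph\N_\Gamma$, because the first components of both its vectors are positive. So \eqref{chain} fails.
\end{example}

\bigskip\noindent{\bf\large Appendix}

\begin{alemma}\label{puiseux}
Let $\psi$ be a positive semialgebraic function on $(0,t_0)\times(1/2,1)$. Then there are $\tau_0<\tau_1$ in $(1/2,1)$ such that $\psi(t,\tau_0)/\psi(t,\tau_1)$ is bounded as $t\downarrow0$.
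\end{alemma}
\begin{proof}
There is a nonzero polynomial $\sum_{i,j}a_{ij}(\tau)t^is^j$ that vanishes for $s=\psi(t,\tau)$ \cite{BCR}. Fix $\tau$ outside the finite set of common zeros of the $a_{ij}$. By the Puiseux expansion, $\psi(t,\tau)/t^\alpha$ has a finite positive limit as $t\downarrow0$, for some rational $\alpha=\alpha(\tau)$. The terms of lowest order in the polynomial identity must cancel. So $i+\alpha j=i'+\alpha j'$ for two different pairs $(i,j)$ and $(i',j')$ occurring in the polynomial. Thus $\alpha(\tau)$ takes only finitely many values, and we choose $\tau_0<\tau_1$ with $\alpha(\tau_0)=\alpha(\tau_1)$.
\end{proof}

\end{document}
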